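\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bI}{\mathbf{I}_n}
\newcommand{\bO}{\bm{\Omega}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bw}{\bm{w}}
\newcommand{\be}{\bm{e}}
\newcommand{\beps}{\bm{\varepsilon}}
\newcommand{\tr}{\mathrm{tr}}
\let\hat\widehat
\let\tilde\widetilde

\begin{document}

\begin{center}
{\Large\bf The Lasting Gain of Model Averaging over Model Selection:\\[2mm]
A $\pi/4$ Law for Linear Models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip 3mm
\centerline{\small ABSTRACT}
For nested linear models, the oracle risk of model averaging (MA) is at least half that of model selection (MS), and coefficients tailored to the sample size attain this bound. We determine how much of the gain can last in one regression problem as the sample grows. The answer is $1-\pi/4$, or about $21.5\%$. For any signal and any ordering of the predictors, the geometric mean of the risk ratio over sample sizes is asymptotically at least $\pi/4$. The ratio converges if and only if the learning curve of MS is regularly varying, and it converges to $\pi/4$ exactly when the exponent is $1/2$. With Gaussian errors, the same constant bounds the improvement of any estimator over Mallows' $C_p$ in the minimax sense on approximation classes. Conversely, with homoscedastic uncorrelated errors, a learning curve with exponent $a\in(0,1)$ forces the ratio down to $2^a(1-a/2)^{2-a}<1$ or lower for every candidate family, nested or not. This constant is also sharp.

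\vskip 3mm\noindent
{\it Some key words:} Learning curve, minimax efficiency, model averaging, model selection, non-nested models, regular variation.

\section{Introduction}

Given several regression models, one can keep one fit or combine them. Model selection (MS) does the former, for example by AIC (Akaike, 1973) or $C_p$ (Mallows, 1973), and model averaging (MA) does the latter. Each approach has an efficiency theory stating that suitable data-driven rules match an infeasible oracle. See Shibata (1983), Li (1987) and Kneip (1994) for MS, and Hansen (2007), Wan et al.\ (2010), Ando and Li (2014) and Peng et al.\ (2025) for MA. The choice between the approaches therefore rests on the distance between the two oracles.

Peng and Yang (2022) studied this distance for nested orthonormal series with ordered coefficients. They found a non-vanishing relative gain under a slow decay condition and a vanishing gain under a fast decay condition. Xu and Zhang (2022) carried this dichotomy to grouped predictors, general designs, correlated errors and other weight sets, and proved that MA removes at most half of the risk. Peng (2024) described the MA oracle when the predictors are not ordered by importance. For homoscedastic triangular arrays, G.~Cui and Yang (2026) showed that the gain is substantial precisely when components near the noise level carry a non-vanishing share of the risk. They also gave coefficients, changing with $n$, for which the gain tends to one half. For non-nested models, B.~Cui and Yang (2026) characterized the order of the gain through a greedy oracle path, under balance and stability assumptions on that path.

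The bound of one half is thus sharp if a new signal may be chosen for every $n$. An analyst who collects more observations, however, keeps the same regression function, and the size of the gain that such an analyst can retain has been computed for special sequences such as power laws. We solve this problem for all signals. The contributions are the following.
\begin{description}
\item[(i)] For nested models, the oracle MA risk is an exact average of oracle MS risks at other noise levels, with a universal kernel. From this we prove that the largest lasting gain is $1-\pi/4$, and we identify all problems that attain it and all problems in which the gain has a limit. Measured in observations, the lasting value of MA is at most a factor $e$ when the risk decays polynomially. We also find the sharp constants for the other common weight sets.
\item[(ii)] The limit is not peculiar to averaging. With Gaussian errors, the MA oracle risk is asymptotically the minimax risk of the associated approximation class. Hence $C_p$ has average minimax efficiency at least $\pi/4$ against all estimators.
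\item[(iii)] For arbitrary non-nested candidates, a case left open by Xu and Zhang (2022), a nonparametric rate of MS is by itself enough for MA to be substantially better, whatever the correlation among the predictors. We find the exact gain that is guaranteed. Mallows averaging realizes it against every selection rule when the candidate list is not too large.
\end{description}

Several tools are borrowed. The level-set argument in Theorem \ref{thm:id} is familiar from isotonic regression (Jordan et al., 2022). That theorem turns our problem into the comparison of a function with its Mellin convolution. Bounds on the upper limit of such a ratio, and converse theorems of the type of Theorem \ref{thm:lim}(i), are classical in analysis (Drasin and Shea, 1976; Bingham et al., 1987, Chapter 5); we give direct proofs for our kernel. Theorem \ref{thm:mm} is in the tradition of Pinsker (1980) and Donoho et al.\ (1990), and uses uniform priors on spheres, as in the account of Stein estimation by Beran (1996).

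Section \ref{sec:set} states the questions. Section \ref{sec:main} proves the $\pi/4$ law and its consequences. Sections \ref{sec:w} and \ref{sec:nn} treat other weight sets and non-nested models. Section \ref{sec:ex} gives three examples that establish sharpness, and Section \ref{sec:con} discusses what remains open. Proofs are in the Appendix.

\section{Model Setting and Questions}\label{sec:set}

We observe $\bm y=\bmu+\beps\in\mathbb R^n$, where $E\beps=\bm 0$ and $\mathrm{Cov}(\beps)=\bO$ is positive definite. There are $M_n$ candidate models with nonstochastic predictors. Model $m$ has hat matrix $\bP_m$, an orthogonal projection of rank $\nu_m\ge1$. Its loss is $L_n(m)=\|\bP_m\bm y-\bmu\|^2$ and its risk is
\[
R_n(m)=B_n(m)+V_n(m),\qquad B_n(m)=\|(\bI-\bP_m)\bmu\|^2,\quad V_n(m)=\tr(\bP_m\bO).
\]
The models are nested if their column spaces increase strictly with $m$. For a weight vector $\bw$, put $\bP(\bw)=\sum_m w_m\bP_m$, $L_n(\bw)=\|\bP(\bw)\bm y-\bmu\|^2$ and $R_n(\bw)=EL_n(\bw)$.

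Let $\mathcal W_n$ be the unit simplex, let $\mathcal W_n(N)$ consist of its points whose coordinates are multiples of $1/N$, and let $\mathcal Q_n=[0,1]^{M_n}$. Denote minimizers of $R_n(\bw)$ over these sets by $\bw_n^*$, $\bw_{n,N}^*$ and $\tilde\bw_n^*$, and a minimizer of $R_n(m)$ by $m_n^*$. Uniqueness is not needed. Write
\[
\rho_n=\frac{R_n(\bw_n^*)}{R_n(m_n^*)},\qquad \rho_{n,N}=\frac{R_n(\bw_{n,N}^*)}{R_n(m_n^*)},
\]
so that $1-\rho_n$ is the gain of MA. For a regression problem that stays fixed as $n$ grows, we ask four questions.
\begin{itemize}
\item[Q1.] What is the largest gain that nested MA can retain at all large $n$? Could another estimator retain more?
\item[Q2.] When does the gain have a limit, and what is the limit?
\item[Q3.] How does the largest lasting gain depend on the weight set?
\item[Q4.] What gain is guaranteed when the models are not nested?
\end{itemize}
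Throughout, $a_n\sim b_n$ means $a_n/b_n\to1$, and $a_n\asymp b_n$ means that this ratio stays bounded away from zero and infinity.

\section{Comparisons of MS and MA across Sample Sizes}\label{sec:main}

\subsection{The Learning Curve}

For $s>0$, define
\[
K_n(s)=\min_m\{B_n(m)+sV_n(m)\}.
\]
This is the oracle MS risk when the error covariance is $s\bO$. Clearly $K_n(1)=R_n(m_n^*)$ and
\begin{equation}\label{eq:K}
\min(1,s)\le K_n(s)/K_n(1)\le\max(1,s).
\end{equation}
We use two assumptions.
\begin{description}
\item[Assumption 1.] The matrices $\bP_m$ commute, and for all $m,l$ both $\bP_m\bP_l$ and $\bP_m+\bP_l-\bP_m\bP_l$ are hat matrices of candidates.
\item[Assumption 2.] There is a function $r:(0,\infty)\to(0,\infty)$, with $r(x)$ non-increasing and $xr(x)$ non-decreasing, such that $K_n(s)\sim n\,r(n/s)$ for each fixed $s>0$.
\end{description}

Every nested family satisfies Assumption 1, whatever the design, group sizes and ordering. So does the family of all subsets of orthogonal predictors that contain the first predictor. Assumption 1 is dropped in Section \ref{sec:nn}.

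Assumption 2 is our meaning of a fixed problem. It says that multiplying the noise variance by $s$ has asymptotically the same effect as dividing the sample size by $s$. Since $R_n(m_n^*)/n\sim r(n)$, we call $r$ the \emph{learning curve} of MS. To verify the assumption, suppose that the candidates come from a fixed countable list, with population approximation errors $b_m$ and variance costs $v_m$, where $\inf_mv_m>0$. Set
\[
r(x)=\inf_m\,(b_m+v_m/x).
\]
Then Assumption 2 holds if
\begin{itemize}
\item[(a)] $B_n(m)=nb_m\{1+o(1)\}$ and $V_n(m)=v_m\{1+o(1)\}$ uniformly over the candidates;
\item[(b)] for each $s$, some candidate attains $r(n/s)$ up to a factor $1+o(1)$.
\end{itemize}

\noindent\textbf{Case 1 (Orthonormal design).} Let $\sum_j\beta_j^2<\infty$, let $\be_1,\ldots,\be_n$ be orthonormal, take the predictors $\sqrt n\,\be_j$ for $j<n$, and let
\[
\bmu=\sqrt n\Bigl\{\sum_{j<n}\beta_j\be_j+\Bigl(\sum_{j\ge n}\beta_j^2\Bigr)^{1/2}\be_n\Bigr\}.
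\]
The errors may be heteroscedastic and autocorrelated, provided that $\be_j^\top\bO\be_j\sim\sigma_j^2$ uniformly in $j$, with $\inf_j\sigma_j^2>0$. Then (a) holds, where $b_m$ sums $\beta_j^2$ over the omitted indices and $v_m$ sums $\sigma_j^2$ over the included ones.

\noindent\textbf{Case 2 (Correlated design).} Let the rows $(\mu_i,x_{i1},x_{i2},\ldots)$ be iid, and suppose that each finite linear combination of their entries has sub-Gaussian norm at most a fixed multiple of its $L^2$ norm. Condition on the rows, let $\bO=\sigma^2\bI$, and let the candidates use the first $p_n=o(n)$ predictors. By Vershynin (2012, Theorem 5.39) and the Borel--Cantelli lemma, almost surely the sample second moment matrix of $(\mu_i,x_{i1},\ldots,x_{ip_n})$ lies between $1-o(1)$ and $1+o(1)$ times its expectation. Thus (a) holds for all subsets at once, with $v_m=\sigma^2\nu_m$.

In both cases, for a nested list with $b_m\to0$, the model attaining $r(n/s)$ has $O\{nr(n)\}=o(n)$ predictors. Hence (b) holds if the candidates include all listed models up to a size of larger order than $nr(n)$.

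We say that $r$ has \emph{exponent} $a$ if $r(kx)/r(x)\to k^{-a}$ as $x\to\infty$ for every $k>0$. This is regular variation, and necessarily $0\le a\le1$. A learning curve need not have an exponent.

\subsection{A Comparison of the Oracles}

Let $S$ be a random variable with density $2(1+s)^{-3}$ on $(0,\infty)$. Then
\begin{equation}\label{eq:c}
E\min(\tau,S)=\frac{\tau}{1+\tau},\qquad
c(a):=ES^a=\Gamma(1+a)\Gamma(2-a)\quad(-1<a<2),
\end{equation}
and $ES^a=\infty$ for other $a$. The function $c$ is strictly log-convex and symmetric about $1/2$. It satisfies $c(0)=c(1)=1$, and its minimum is $c(1/2)=\pi/4$. With $t_i=(2i-1)/(2N)$, let $S_N$ take the value $t_i/(1-t_i)$ with probability $2(1-t_i)/N$, for $i=1,\ldots,N$.

\begin{theorem}\label{thm:id}
Under Assumption 1, for every $n$, $\bmu$, $\bO$ and $N$,
\[
R_n(\bw_n^*)=EK_n(S)=\int_0^\infty\frac{2K_n(s)}{(1+s)^3}\,ds,\qquad R_n(\bw_{n,N}^*)=EK_n(S_N).
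\]
\end{theorem}

For nested homoscedastic models, the first identity can also be derived from the block representations of Peng (2024) and G.~Cui and Yang (2026). Together with \eqref{eq:K} and \eqref{eq:c}, it gives the known bound $\rho_n\ge1/2$.

The identity also shows why that bound cannot persist. A ratio near $1/2$ requires a corner in the learning curve, which must be flat before $n$ and fall like $1/x$ after $n$. No curve has such a corner at every $n$. To quantify this, for integers $l<n$ define
\[
G_{l,n}=\exp\Biggl\{\sum_{j=l}^{n-1}\frac{\log(1+1/j)}{\log(n/l)}\log\rho_j\Biggr\},\qquad
a_{l,n}=\frac{\log\{r(l)/r(n)\}}{\log(n/l)}\in[0,1].
\]
Here $G_{l,n}$ is the geometric mean of the risk ratio when each doubling of the sample size has equal weight, and $a_{l,n}$ is the average rate of learning over the same range.

\begin{theorem}[\textbf{Answer to Question Q1}]\label{thm:main}
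Suppose that Assumptions 1--2 hold. There are numbers $\delta_l\to0$ such that, for all $l<n$,
\begin{equation}\label{eq:main}
G_{l,n}\ge c(a_{l,n})\exp\Bigl\{-\frac{\pi^2}{6\log(n/l)}-\delta_l\Bigr\}.
\end{equation}
Consequently, for each fixed $l$,
\begin{equation}\label{eq:pi4}
\limsup_{n\to\infty}\frac{R_n(\bw_n^*)}{R_n(m_n^*)}\ \ge\ \liminf_{n\to\infty}G_{l,n}\ \ge\ \frac\pi4 .
\end{equation}
Moreover, $\limsup_n\rho_n=\pi/4$ if and only if $r$ has exponent $1/2$, and then $\rho_n\to\pi/4$.
\end{theorem}

No monotonicity or decay condition is placed on the coefficients. A gain above $21.5\%$ on one range of sample sizes must be offset by smaller gains on others. Information on the rate tightens the bound: if $r(x)=x^{-a+o(1)}$, then $\pi/4$ in \eqref{eq:pi4} can be replaced by $c(a)$. At the rate $n^{-4/5}$, for example, the lasting gain is at most $14.5\%$.

\begin{rem}
Deleting candidates other than $m_n^*$ can only increase $\rho_n$. Thus \eqref{eq:pi4} remains true after any nonrandom screening, possibly depending on $n$, that retains the best model.
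\end{rem}

For Question Q2 we need a condition that separates the learning curve from both the constant and the parametric rate.
\begin{description}
\item[Condition P] (Nonparametric Rate). For some $k>1$,
\[
1<\liminf_{x\to\infty}\frac{r(x)}{r(kx)}\le\limsup_{x\to\infty}\frac{r(x)}{r(kx)}<k .
\]
\end{description}
It holds, for instance, whenever $r(x)\asymp x^{-a}(\log x)^b$ with $0<a<1$ and $b\in\mathbb R$.

\begin{theorem}[\textbf{Answer to Question Q2}]\label{thm:lim}
Suppose that Assumptions 1--2 hold.
\begin{itemize}
\item[(i)] The sequence $\rho_n$ converges if and only if $r$ has an exponent $a$, and the limit is then $c(a)$. In particular, the gain vanishes if and only if $r$ has exponent $0$ or $1$.
\item[(ii)] $\limsup_n\rho_n<1$ if and only if Condition P holds.
\end{itemize}
\end{theorem}

Part (ii) is the learning-curve counterpart of the criterion of G.~Cui and Yang (2026). In this form its sufficiency extends to non-nested models, as Section \ref{sec:nn} shows. The next result expresses the gain as an amount of data.

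\begin{corollary}\label{cor:e}
Suppose that Assumptions 1--2 hold and that $r(x)=O(x^{-a_0})$ for some $a_0>0$. With $n'=\lceil en\rceil$,
\[
R_{n'}(m_{n'}^*)/n'<R_n(\bw_n^*)/n\quad\text{for infinitely many }n.
\]
The statement becomes false if $e$ is replaced by any smaller positive constant.
\end{corollary}

\subsection{A Comparison of $C_p$ with All Estimators}

If data-driven rules satisfy $EL_n(\hat m_n)\sim R_n(m_n^*)$ and $EL_n(\hat\bw_n)\sim R_n(\bw_n^*)$, then the ratio of their risks is $\rho_n+o(1)$, and Theorems \ref{thm:main}--\ref{thm:lim} apply to it. We now allow any competitor. An estimator can be perfect at a single mean vector, so the comparison must be made over a class. We take
\[
\Theta_n=\bigl\{\bmu'\in\mathbb R^n:\ \|(\bI-\bP_m)\bmu'\|^2\le B_n(m)\text{ for all }m\bigr\},
\]
the mean vectors that each candidate approximates at least as well as it approximates $\bmu$. Such classes are known as full approximation sets; Yang and Barron (1999) studied their minimax rates. Let
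\[
\mathcal R_n=\inf_{\hat\bmu}\sup_{\bmu'\in\Theta_n}E_{\bmu'}\|\hat\bmu-\bmu'\|^2,
\]
where the infimum is over all estimators, including those that know $\Theta_n$.

\begin{theorem}[\textbf{Answer to Question Q1 for all estimators}]\label{thm:mm}
Suppose that the models are nested, $B_n(M_n)=0$, and $\beps\sim N(\bm0,\sigma^2\bI)$ with $\sigma^2$ known. Then
\[
R_n(\bw_n^*)-4\sigma\{R_n(\bw_n^*)\}^{1/2}\le\mathcal R_n\le R_n(\bw_n^*).
\]
\end{theorem}

The condition $B_n(M_n)=0$ can be met by appending the saturated model. This does not affect Assumption 2 when $r(x)\to0$.

\begin{corollary}\label{cor:cp}
In the setting of Theorem \ref{thm:mm}, suppose that Assumption 2 holds and $nr(n)\to\infty$. Let $\mathrm{eff}_n$ be $\mathcal R_n$ divided by the maximal risk over $\Theta_n$ of the estimator selected by $C_p$. Then $\mathrm{eff}_n\ge\rho_n-o(1)$, so \eqref{eq:pi4} holds with $\mathrm{eff}_n$ in place of $\rho_n$. If $r$ has exponent $1/2$, then $\mathrm{eff}_n\to\pi/4$.
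\end{corollary}

\section{Comparisons under Different Weight Sets}\label{sec:w}

Let $G^{(N)}_{l,n}$ be the geometric mean $G_{l,n}$ computed from $\rho_{j,N}$, and define
\[
c_N(a)=ES_N^a=\frac2N\sum_{i=1}^Nt_i^a(1-t_i)^{1-a}.
\]

\begin{theorem}[\textbf{Answer to Question Q3}]\label{thm:w}
Suppose that Assumptions 1--2 hold.
\begin{itemize}
\item[(i)] For fixed $N$ and $l$,
\[
\limsup_{n\to\infty}\rho_{n,N}\ge\liminf_{n\to\infty}G^{(N)}_{l,n}\ge c_N(1/2)=\frac1{N^2}\sum_{i=1}^N\sqrt{(2i-1)(2N-2i+1)} .
\]
If $r$ has exponent $a$, then $\rho_{n,N}\to c_N(a)$, so the bound is attained at $a=1/2$.
\item[(ii)] For nested models, $0\le R_n(\bw_n^*)-R_n(\tilde\bw_n^*)\le V_n(1)$. Hence, if $V_n(1)=o\{R_n(m_n^*)\}$, the limit statements in Theorems \ref{thm:main}--\ref{thm:lim} also hold for the weight set $\mathcal Q_n$.
\end{itemize}
\end{theorem}

The largest lasting gains for $N=2,3,4$ are $13.4\%$, $17.0\%$ and $18.5\%$. In the most favorable problem, the plain average of two well-chosen models already collects more than three fifths of the available gain. Negative weights are a different matter, since they can undo a poor ordering and improve the rate (Peng, 2024).

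\section{Comparisons for Non-nested Models}\label{sec:nn}

Without Assumption 1, the ratio $\rho_n$ may tend to zero (B.~Cui and Yang, 2026). The question is then how small the gain can be. Define
\[
d(a)=2^a(1-a/2)^{2-a}.
\]
This function is strictly log-convex and $d(0)=d(1)=1$. Hence $d(a)<1$ for $0<a<1$.

\begin{theorem}[\textbf{Answer to Question Q4}]\label{thm:nn}
Suppose that $\bO=\sigma^2\bI$ and the candidates are arbitrary, or that $\bO$ is arbitrary and the $\bP_m$ commute.
\begin{itemize}
\item[(i)] For every $n$ and every $a\in(0,1)$, with $q=1-a/2$,
\[
R_n(\bw_n^*)\le q^2\int_0^1u^{-a}K_n(2u/q)\,du .
\]
\item[(ii)] Under Assumption 2 and Condition P, $\limsup_n\rho_n<1$.
\item[(iii)] Under Assumption 2, if $r$ has exponent $a\in(0,1)$, then $\limsup_n\rho_n\le d(a)$. For every such $a$, there is a problem with $\bO=\bI$ in which $\rho_n\to d(a)$.
\end{itemize}
The bounds in (ii) and (iii) also hold for $\rho_{n,N_n}$ whenever $N_n\to\infty$.
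\end{theorem}

Nothing is assumed about the number of candidates, their overlaps, or the location of the signal among the predictors. At exponent $1/2$, every family gains at least $8.1\%$ asymptotically, and every nested family gains exactly $1-\pi/4$.

The guaranteed gain is available from the data. Let $\hat\bw_n$ minimize the Mallows criterion $\|\bm y-\bP(\bw)\bm y\|^2+2\sigma^2\tr\,\bP(\bw)$ of Hansen (2007) over $\mathcal W_n(N_n)$.

\begin{corollary}\label{cor:nn}
Let the candidates be arbitrary and $\beps\sim N(\bm0,\sigma^2\bI)$ with $\sigma^2$ known. Suppose that Assumption 2 holds, $N_n\to\infty$, and $N_n\log M_n=o\{nr(n)\}$. For any data-driven selection rule $\hat m_n$, the quantity
\[
\limsup_{n\to\infty}EL_n(\hat\bw_n)/EL_n(\hat m_n)
\]
is less than $1$ under Condition P, and is at most $d(a)$ if $r$ has exponent $a\in(0,1)$.
\end{corollary}

Under Condition P, $nr(n)$ grows at least like a power of $n$. The choice $N_n=\lceil\log n\rceil$ therefore works for every candidate list of polynomial size.

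\section{Three Examples}\label{sec:ex}

All three examples have $\bO=\bI$. The first two use Case 1 with nested models, $\nu_m=m$ and non-increasing $\beta_j^2$, so that $r(x)=x^{-1}+\sum_{j\ge2}\min(\beta_j^2,x^{-1})$.

\medskip\noindent\textbf{Example 6.1 (Regular decay).} Let $\beta_j=j^{-\alpha}$ with $\alpha>1/2$. Then $r(x)\sim x^{-a}/a$ with $a=1-1/(2\alpha)$, so $\rho_n\to c(a)$ and $\rho_{n,N}\to c_N(a)$. These limits agree with the calculations of Peng and Yang (2022) and Xu and Zhang (2022). Theorem \ref{thm:main} shows that no signal whatever has a larger lasting gain than $\beta_j=1/j$.

Exponential decay gives $r(x)\sim Cx^{-1}\log x$, which has exponent $1$. At the other extreme, $\beta_j^2=1/\{j\log^2(j+1)\}$ gives $r(x)\sim1/\log x$, which has exponent $0$. The gain vanishes in both cases.

\medskip\noindent\textbf{Example 6.2 (Irregular decay).} Let the coefficients come in consecutive runs, with the $k$th run consisting of $k!$ coefficients equal to $1/k!$. At $n=(k!)^2$ we have $nr(n/s)=k!\{\min(1,s)+o(1)\}$. By Theorem \ref{thm:id} and dominated convergence, $\rho_n\to1/2$ along this subsequence. The $\pi/4$ law therefore cannot hold at each sample size separately, even for a fixed signal.

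\medskip\noindent\textbf{Example 6.3 (A least favorable non-nested family).} Fix $h>0$ and put $a=2h/(2h+1)$. Let $\be_0,\ldots,\be_{n-1}$ be orthonormal and let $\bmu=\sqrt n\,\be_0$. Define $\phi_m\in(0,\pi/4]$ by $\sin2\phi_m=m^{-h}$. For $m<n$, let model $m$ be spanned by
\[
\be_0\cos\phi_m+\be_1\sin\phi_m\quad\text{and}\quad\be_j,\ \ 2\le j\le m .
\]
Larger models use a more accurate proxy for the signal, but all proxies err in the same direction. Here $B_n(m)=n\sin^2\phi_m$ and $V_n(m)=m$. Since $\sin^2\phi_m\sim m^{-2h}/4$, Assumption 2 holds with $r(x)\sim\min_{z>0}(z^{-2h}/4+z/x)$, which has exponent $a$. Appendix \ref{app:nn} shows that $\rho_n\to d(a)$.

\section{Conclusion}\label{sec:con}

For nested models, the learning curve of MS determines the advantage of MA. The lasting advantage is at most $1-\pi/4$, and in the Gaussian minimax sense no estimator has a larger one. For arbitrary candidates, the same curve determines a gain that MA is sure to achieve.

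Three questions remain. Theorem \ref{thm:nn} does not cover non-commuting projections together with a general error covariance. Corollary \ref{cor:nn} excludes lists as large as all subsets, where the cost of search is comparable to the oracle risk or larger. Finally, it would be useful to know which families beyond Assumption 1 obey the $\pi/4$ law.

\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{equation}{0}
\setcounter{subsection}{0}

\section*{Appendix}

\subsection{Proof of Theorem \ref{thm:id}}\label{app:id}

For any candidates and any $\bw\in\mathcal W_n$,
\begin{equation}\label{eq:cross}
R_n(\bw)=\sum_{m,l}w_mw_l\bigl\{\bmu^\top(\bI-\bP_m)(\bI-\bP_l)\bmu+\tr(\bP_m\bO\bP_l)\bigr\}.
\end{equation}
Commuting projections have a common orthonormal eigenbasis $\be_1,\ldots,\be_n$, so $\bP_m=\sum_{j\in A_m}\be_j\be_j^\top$ for some index sets $A_m$. Put $\tilde b_j=(\be_j^\top\bmu)^2$ and $\tilde v_j=\be_j^\top\bO\be_j$. The two terms in braces in \eqref{eq:cross} then satisfy
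\begin{equation}\label{eq:min}
\sum_{j\notin A_m\cup A_l}\tilde b_j\le\min\{B_n(m),B_n(l)\},\qquad
\sum_{j\in A_m\cap A_l}\tilde v_j\le\min\{V_n(m),V_n(l)\}.
\end{equation}
For a measurable map $t\mapsto m(t)$ from $(0,1)$ to the candidates, define
\[
J\{m(\cdot)\}=2\int_0^1\bigl[(1-t)B_n\{m(t)\}+tV_n\{m(t)\}\bigr]dt .
\]
We show that $R_n(\bw_n^*)=\min J$.

Given a map $m(\cdot)$, let $T,T'$ be independent and uniform on $(0,1)$, and let $\bw$ be the law of $m(T)$. By \eqref{eq:cross} and \eqref{eq:min},
\[
R_n(\bw)\le EB_n[m\{\min(T,T')\}]+EV_n[m\{\max(T,T')\}]=J\{m(\cdot)\}.
\]
Conversely, given $\bw\in\mathcal W_n$, let $\gamma_j=\sum_mw_m\mathbf 1\{j\in A_m\}$. For $0<t<1$,
\[
\{j:\gamma_j>t\}=\bigcup_{F:\ \sum_{m\in F}w_m>t}\ \bigcap_{m\in F}A_m ,
\]
which is a candidate set $A_{m(t)}$ by Assumption 1. Since $\gamma^2=\int_0^\gamma2t\,dt$ and $(1-\gamma)^2=\int_\gamma^12(1-t)\,dt$,
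\begin{equation}\label{eq:gam}
R_n(\bw)=\sum_j\{(1-\gamma_j)^2\tilde b_j+\gamma_j^2\tilde v_j\}=J\{m(\cdot)\}.
\end{equation}
Minimizing the integrand at each $t$ gives $\min J=\int_0^12(1-t)K_n\{t/(1-t)\}\,dt$. The substitution $s=t/(1-t)$ proves the first identity.

Under both constructions, weights in $\mathcal W_n(N)$ correspond to maps that are constant on each interval $((i-1)/N,i/N)$. On such an interval the integrand is linear in $t$, so its average is its value at $t_i$. Minimizing on each interval proves the second identity. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\underline{Reduction to the learning curve.} Define $\rho(x)=Er(x/S)/r(x)$. The ratio $r(x/s)/r(x)$ obeys the bounds in \eqref{eq:K}, so $1/2\le\rho(x)\le3/2$. By Theorem \ref{thm:id}, Assumption 2 and dominated convergence, $\rho_n-\rho(n)\to0$. For $x\in[j,j+1]$, the monotonicity properties of $r$ give $|\log\rho(x)-\log\rho(j)|\le\log(1+1/j)$. Therefore
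\begin{equation}\label{eq:delta}
\delta_l:=\sup_{j\ge l}\ \sup_{x\in[j,j+1]}|\log\rho_j-\log\rho(x)|\longrightarrow0 .
\end{equation}
If $r$ has exponent $a$, dominated convergence also gives $\rho_n\to ES^a=c(a)$.

\underline{The inequality.} Put $u_0=\log l$, $u_1=\log n$, $a=a_{l,n}$ and $\psi(u)=\log r(e^u)+au$. Then $\psi(u_0)=\psi(u_1)$, and all difference quotients of $\psi$ lie in $[a-1,a]$. It follows that $|\psi(u_0-h)-\psi(u_1-h)|\le|h|$. Hence, for every real $z$,
\begin{equation}\label{eq:bd}
\Bigl|\int_{u_0}^{u_1}\{\psi(u-z)-\psi(u)\}\,du\Bigr|
=\Bigl|\int_0^z\{\psi(u_0-h)-\psi(u_1-h)\}\,dh\Bigr|\le\frac{z^2}2 .
\end{equation}
Let $Z_a$ be the logarithm of a random variable with density $2s^a(1+s)^{-3}/c(a)$. Since $r(e^u/s)/r(e^u)=s^a\exp\{\psi(u-\log s)-\psi(u)\}$, Jensen's inequality gives
\[
\log\rho(e^u)=\log c(a)+\log Ee^{\psi(u-Z_a)-\psi(u)}\ge\log c(a)+E\{\psi(u-Z_a)-\psi(u)\}.
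\]
Integrating and using \eqref{eq:bd}, we obtain
\begin{equation}\label{eq:int}
\int_{u_0}^{u_1}\log\rho(e^u)\,du\ge(u_1-u_0)\log c(a)-\tfrac12EZ_a^2 .
\end{equation}

The mean of $Z_a$ is $(\log c)'(a)$, which increases from $-1$ to $1$ on $[0,1]$. Its variance is
\[
(\log c)''(a)=\sum_{k\ge0}\{(k+1+a)^{-2}+(k+2-a)^{-2}\}.
\]
This is convex in $a$ and equals $\pi^2/3-1$ at $a=0$ and $a=1$. Thus $EZ_a^2\le\pi^2/3$, and \eqref{eq:main} follows from \eqref{eq:delta} and \eqref{eq:int}.

Because $\log\rho_j$ is bounded, $\liminf_nG_{l,n}$ does not depend on $l$ and is at most $\limsup_n\rho_n$. Letting $n\to\infty$ and then $l\to\infty$ in \eqref{eq:main} proves \eqref{eq:pi4}.

\underline{The case of equality.} Let $f(u)=r(e^u)$. Call $g$ a \emph{limit function} if $f(u_k+\cdot)/f(u_k)\to g$ locally uniformly for some $u_k\to\infty$. Since $\log f$ is $1$-Lipschitz, every sequence $u_k\to\infty$ has a subsequence that yields a limit function. Each limit function is positive and continuous, with $g(0)=1$. The curve $r$ has exponent $a$ if $e^{-ah}$ is the only limit function. By dominated convergence,
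\begin{equation}\label{eq:g}
Eg(h-\log S)=g(h)\lim_k\rho(e^{u_k+h}),\qquad h\in\mathbb R .
\end{equation}

Suppose that $\limsup_n\rho_n=\pi/4$. For a limit function $g$, put $\tilde g(h)=e^{h/2}g(h)$. By \eqref{eq:delta} and \eqref{eq:g}, $E\tilde g(h-Z_{1/2})\le\tilde g(h)$ for all $h$. Thus $\tilde g$, evaluated along a random walk with steps distributed as $-Z_{1/2}$, is a positive supermartingale and converges almost surely. The steps have mean zero and a positive density. By the Chung--Fuchs theorem, the walk visits every open interval infinitely often. The continuous function $\tilde g$ must therefore be constant, so $g(h)=e^{-h/2}$ and $r$ has exponent $1/2$. The converse was shown after \eqref{eq:delta}. \qed

\subsection{Proof of Theorem \ref{thm:lim}}

We use the following case of the theorem of Deny (1960). Let $\zeta$ be a finite measure with a positive density on $\mathbb R$. Every nonnegative continuous solution of $g(h)=\int g(h-z)\,\zeta(dz)$ is a mixture, with nonnegative weights, of those functions $e^{-bh}$ for which $\int e^{bz}\zeta(dz)=1$.

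(i) Sufficiency was shown in Appendix \ref{app:main}. Conversely, suppose that $\rho_n$ converges. Its limit lies in $[\pi/4,1]$, and so equals $c(a)$ for some $a\in[0,1/2]$. The equation $ES^b=c(a)$ has only the solutions $b=a$ and $b=1-a$. By \eqref{eq:g} and Deny's theorem, each limit function has the form
\[
g(h)=\theta\lambda_1^h+(1-\theta)\lambda_2^h,\qquad \lambda_1=e^{-a},\quad\lambda_2=e^{-(1-a)},\quad0\le\theta\le1 .
\]
This finishes the proof if $a=1/2$.

Let $a<1/2$, and put $y_j=f(j+1)/f(j)\in[e^{-1},1]$ for integers $j$. The limit points of $y_j$ are values $g(1)$, and so lie in $[\lambda_2,\lambda_1]$. Each limit function satisfies $g(2)=(\lambda_1+\lambda_2)g(1)-\lambda_1\lambda_2$. Hence
\[
y_{j+1}-F(y_j)\to0,\qquad F(y)=\lambda_1+\lambda_2-\lambda_1\lambda_2/y .
\]
The map $F$ is increasing, and $F(y)-y=(\lambda_1-y)(y-\lambda_2)/y$ is positive on $(\lambda_2,\lambda_1)$.

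If $y_j$ does not tend to $\lambda_2$, there is $y^*\in(\lambda_2,\lambda_1)$ with $y_j\ge y^*$ infinitely often. For large $j$, $y_j\ge y^*$ implies $y_{j+1}\ge F(y^*)-o(1)\ge y^*$. Thus $\liminf_jy_j\ge y^*$. This lower limit is a fixed point of $F$, and so equals $\lambda_1$. We conclude that $y_j\to\lambda$, where $\lambda$ is $\lambda_1$ or $\lambda_2$.

Since $g(1)$ determines $\theta$, it follows that $f(j+h)/f(j)\to\lambda^h$ locally uniformly in $h$. Hence $f(u+h)/f(u)\to\lambda^h$ as $u\to\infty$ through real values. So $r$ has exponent $a$ or $1-a$, and $c(a)=c(1-a)$.

(ii) Sufficiency is contained in Theorem \ref{thm:nn}(ii). Suppose that Condition P fails. For each integer $k\ge2$ there is then $x_k\ge k$ such that the ratio $r(x_k)/r(kx_k)$ is at most $1+1/k$ or at least $k/(1+1/k)$. Pass to a subsequence on which the same alternative holds, and put $x_k'=\sqrt k\,x_k$. The monotonicity of $r(x)$ and $xr(x)$ shows that, for each $s$, the ratio $r(x_k'/s)/r(x_k')$ tends to $1$ under the first alternative and to $s$ under the second. As $ES=1$, we get $\rho(x_k')\to1$ in both cases. By \eqref{eq:delta}, $\limsup_n\rho_n=1$. \qed

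\subsection{Proof of Corollary \ref{cor:e}}

In the notation of Appendix \ref{app:main}, $\log\{f(u)/f(u+1)\}=a-\{\psi(u+1)-\psi(u)\}$. Using \eqref{eq:bd} with $z=-1$, together with \eqref{eq:int}, we find
\[
\frac1{u_1-u_0}\int_{u_0}^{u_1}\log\frac{\rho(e^u)f(u)}{f(u+1)}\,du\ge\log c(a)+a-\frac{\pi^2/6+1/2}{u_1-u_0}.
\]
The function $\log c(a)+a$ vanishes at $0$ and is strictly increasing on $[0,1]$. For fixed $l$, we have $\liminf_na_{l,n}\ge a_0$. Hence $\limsup_{x\to\infty}\rho(x)r(x)/r(ex)>1$. With $n=\lfloor x\rfloor$, we have $R_n(\bw_n^*)/n\sim\rho(x)r(x)$ and $R_{n'}(m_{n'}^*)/n'\sim r(ex)$, which proves the first claim.

Now replace $e$ by $\kappa<e$. In Example 6.1, the ratio of the two risks per observation tends to $c(a)\kappa^a$. Since $\log c(a)=-a+O(a^2)$, this limit is less than $1$ for small $a>0$. \qed

\subsection{Two Lemmas and Their Proofs}

\begin{lemma}\label{lem:sph}
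Let $L\ge2$, let $\bm\theta$ be uniform on the sphere of radius $\varrho$ in $\mathbb R^L$, and let $\bm Y\mid\bm\theta\sim N(\bm\theta,\mathbf I_L)$. The Bayes risk for $\bm\theta$ under squared loss is at least $(L-1)\varrho^2/(L+\varrho^2)$.
\end{lemma}

\begin{proof}
Let $\bm U$ be uniform on the unit sphere, and put $H(x)=Ee^{xU_1}$ and $A=H'/H$. The posterior mean has norm $\varrho A(X)$, where $X=\varrho\|\bm Y\|$. The Bayes risk is therefore $\varrho^2E\{1-A(X)^2\}$.

The radial function $\bm z\mapsto Ee^{\bm z^\top\bm U}$ equals its own Laplacian, so $H''+DH'/x=H$ with $D=L-1$. Since $\log H$ is convex, $0\le A'=1-A^2-DA/x$. Also $A\ge0$ for $x>0$. Thus $z=1-A^2$ satisfies $z\ge0$ and $x^2z^2\ge D^2(1-z)$, which gives the known bound (Amos, 1974)
\[
1-A(x)^2\ge\frac{2D}{D+(D^2+4x^2)^{1/2}} .
\]
The right side is convex in $x^2$. Moreover $EX^2=\varrho^2(\varrho^2+L)$, so $D^2+4EX^2\le(L+2\varrho^2)^2$. Jensen's inequality yields $E\{1-A(X)^2\}\ge D/(L+\varrho^2)$.
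\end{proof}

The second lemma is a standard oracle inequality, proved here for completeness.

\begin{lemma}\label{lem:or}
Let $\beps\sim N(\bm0,\bI)$, let $\mathcal A\subset\mathcal W_n$ be finite, let $0<\tau<1/8$, and put $\ell=\tau^{-1}\log|\mathcal A|$. Every data-driven $\hat\bw\in\mathcal A$ satisfies
\[
|EL_n(\hat\bw)-ER_n(\hat\bw)|\le8\tau ER_n(\hat\bw)+\ell .
\]
If $\hat\bw$ minimizes the Mallows criterion over $\mathcal A$, then also $(1-8\tau)ER_n(\hat\bw)\le\min_{\mathcal A}R_n(\bw)+\ell$.
\end{lemma}

\begin{proof}
Write $\bP=\bP(\bw)$, whose eigenvalues lie in $[0,1]$, and let $C_n(\bw)$ be the Mallows criterion. Both $L_n(\bw)-R_n(\bw)$ and $C_n(\bw)-\|\beps\|^2-R_n(\bw)$ have the form
\[
\xi(\bw)=2\bm b^\top\beps+\beps^\top\mathbf Q\beps-\tr\,\mathbf Q .
\]
For the first, $\bm b=-\bP(\bI-\bP)\bmu$ and $\mathbf Q=\bP^2$. For the second, $\bm b=(\bI-\bP)^2\bmu$ and $\mathbf Q=\bP^2-2\bP$. In both cases $\|\bm b\|\le\|(\bI-\bP)\bmu\|$, the spectral norm of $\mathbf Q$ is at most $1$, and $\tr\,\mathbf Q^2\le4\,\tr\,\bP^2$.

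Diagonalizing $\mathbf Q$ and using $-\log(1-x)-x\le x^2$ for $|x|\le1/2$, we get
\[
\log Ee^{\pm\tau\xi(\bw)}\le4\tau^2\|\bm b\|^2+2\tau^2\tr\,\mathbf Q^2\le8\tau^2R_n(\bw).
\]
Bounding a maximum of exponentials by their sum and applying Jensen's inequality gives $E\max_{\mathcal A}\{\pm\xi(\bw)-8\tau R_n(\bw)\}\le\ell$. The first claim follows. For the second, use in addition $E\{C_n(\hat\bw)-\|\beps\|^2\}\le\min_{\mathcal A}R_n(\bw)$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:mm} and Corollary \ref{cor:cp}}

By scaling, take $\sigma=1$, and write $R=R_n(\bw_n^*)$ and $M=M_n$. For nested models, the bias term in \eqref{eq:cross} is $B_n\{\max(m,l)\}$. The risk of $\bP(\bw_n^*)\bm y$ is therefore at most $R$ throughout $\Theta_n$. This is the upper bound.

For the lower bound, let $\bar B$ be the greatest convex minorant of the points $(\nu_m,B_n(m))$ on $[\nu_1,\nu_M]$. It is nonnegative and $\bar B(\nu_M)=0$. The numbers $\tau_j=\bar B(j-1)-\bar B(j)$, for $\nu_1<j\le\nu_M$, are thus nonnegative and non-increasing. Put $\tau_j=0$ for $j>\nu_M$. Then
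\[
K_n(s)=\min_{\nu_1\le j\le\nu_M}\{\bar B(j)+sj\}=s\nu_1+\sum_{j>\nu_1}\min(\tau_j,s).
\]
By Theorem \ref{thm:id} and \eqref{eq:c}, $R=\nu_1+\sum_{j>\nu_1}\tau_j/(1+\tau_j)\ge1$. For $j\le\nu_1$, put $\tau_j=T$, where $T\ge\tau_{\nu_1+1}$.

Let $\theta_j$ be the coordinates of $\bmu'$ in an orthonormal basis whose first $\nu_m$ vectors span model $m$, for every $m$. Put $L=\lfloor\sqrt R\rfloor+1\ge2$ and divide the indices into blocks $\{(i-1)L+1,\ldots,iL\}$. Take the prior under which the blocks are independent and block $i$ is uniform on the sphere of squared radius $L\tau_{(i+1)L}$. All blocks with nonzero radius lie within $\{1,\ldots,\nu_M\}$. If $\nu_m+1$ belongs to block $i$, then
\[
\sum_{j>\nu_m}\theta_j^2\le\sum_{i'\ge i}L\tau_{(i'+1)L}\le\sum_{j>iL}\tau_j\le\sum_{j>\nu_m}\tau_j=\bar B(\nu_m)\le B_n(m).
\]
So the prior is supported on $\Theta_n$. By Lemma \ref{lem:sph},
\[
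\mathcal R_n\ge(L-1)\sum_{i\ge1}\frac{\tau_{(i+1)L}}{1+\tau_{(i+1)L}}\ge\Bigl(1-\frac1L\Bigr)\sum_{j\ge2L}\frac{\tau_j}{1+\tau_j}.
\]
Letting $T\to\infty$ gives $\mathcal R_n\ge(1-1/L)(R-2L+1)\ge R-R/L-(2L-1)\ge R-4\sqrt R$. This proves Theorem \ref{thm:mm}.

For the corollary, we use the inequality of Kneip (1994). For nested projections and standard Gaussian errors, the risk of $C_p$ selection at any mean vector is at most $R^*+C(1+R^*)^{1/2}$, where $R^*$ is the oracle MS risk at that vector and $C$ is an absolute constant. On $\Theta_n$ we have $R^*\le R_n(m_n^*)$, and $R_n(m_n^*)\to\infty$. Theorem \ref{thm:mm} now gives $\mathrm{eff}_n\ge\rho_n-o(1)$.

If $r$ has exponent $1/2$, then $\log M_n\le\log n=o\{R_n(m_n^*)\}$. Apply Lemma \ref{lem:or} to the vertices of $\mathcal W_n$, and let $n\to\infty$ and then $\tau\to0$. It shows that the risk of $C_p$ selection at $\bmu\in\Theta_n$ is at least $\{1-o(1)\}R_n(m_n^*)$. Hence $\mathrm{eff}_n=\rho_n+o(1)\to\pi/4$. \qed

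\subsection{Proof of Theorem \ref{thm:w}}

(i) Repeat the first two steps of Appendix \ref{app:main} with $S_N$ and $c_N$ in place of $S$ and $c$. The tilted variable now satisfies $|Z_a|\le\log(2N-1)$. Hence \eqref{eq:main} holds for $G_{l,n}^{(N)}$, with $c_N$ in place of $c$ and $\frac12\log^2(2N-1)$ in place of $\pi^2/6$. The function $c_N$ is convex. It is symmetric about $1/2$ because $t_{N+1-i}=1-t_i$. Thus $c_N(a)\ge c_N(1/2)$, and the claims follow as before.

(ii) The first equality in \eqref{eq:gam} holds for every $\bw\in\mathcal Q_n$. For nested models, $\gamma_j$ is constant on each set $A_m\setminus A_{m-1}$ and non-increasing in $m$. Replacing $\gamma_j$ by $\min(\gamma_j,1)$ does not increase the risk. Raising $\gamma_j$ to $1$ on $A_1$ then adds at most $V_n(1)$. The resulting sequence comes from a vector in $\mathcal W_n$. \qed

\subsection{Proofs of Theorem \ref{thm:nn} and Corollary \ref{cor:nn}}\label{app:nn}

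Under either hypothesis of the theorem,
\begin{equation}\label{eq:var}
\tr(\bP_m\bO\bP_l)\le\min\{V_n(m),V_n(l)\}.
\end{equation}
We also use Maurey's sampling argument. Draw $N$ models independently from $\bw\in\mathcal W_n$ and weight them equally. Taking expectations in \eqref{eq:cross} gives
\begin{equation}\label{eq:mau}
R_n(\bw_{n,N}^*)\le R_n(\bw)+N^{-1}\sum_mw_mR_n(m).
\end{equation}
Let $m_s$ be the smallest index that attains $K_n(s)$. By \eqref{eq:K},
\begin{equation}\label{eq:ms}
R_n(m_s)\le K_n(s)/\min(1,s)\le\max(s,1/s)K_n(1).
\end{equation}

\underline{Part (i).} Fix $\eta\ge0$ and put $s(u)=\max(\eta,2u/q)$. Write $B(u)$ and $V(u)$ for the squared bias and variance of model $m_{s(u)}$. Let $U,U'$ be independent with density $qu^{q-1}=qu^{-a/2}$ on $(0,1)$, and let $\bw$ be the law of $m_{s(U)}$. By the triangle and Cauchy--Schwarz inequalities, the squared bias of $\bP(\bw)\bm y$ is at most
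\[
\Bigl\{\int_0^1qu^{-a/2}B(u)^{1/2}du\Bigr\}^2\le q^2\int_0^1u^{-a}B(u)\,du .
\]
By \eqref{eq:var}, its variance term is at most
\[
EV\{\max(U,U')\}=\int_0^12qu^{1-a}V(u)\,du=q^2\int_0^1u^{-a}\,\frac{2u}q\,V(u)\,du .
\]
Adding the two bounds, we obtain
\begin{equation}\label{eq:nn}
R_n(\bw)\le q^2\int_0^1u^{-a}K_n\{s(u)\}\,du .
\end{equation}
The case $\eta=0$ is (i).

\underline{Part (ii).} Divide all biases, variances and risks by $K_n(1)$. Iterating Condition P and using Assumption 2, we can choose fixed $s_1>1$ and then fixed $s_2<1$ such that, for large $n$,
\[
K_n(s_1)\le s_1/4,\qquad K_n(s_2)\le1/(16s_1).
\]
Let $B_*$ and $V_*=1-B_*$ belong to $m_n^*$. The term in braces in \eqref{eq:cross} for the pair $(m_n^*,l)$ is at most
\[
C_l=\{B_*B_n(l)\}^{1/2}+\min\{V_*,V_n(l)\}.
\]
If $B_*\le1/(4s_1)$, take $l=m_{s_1}$. Then $B_n(l)\le s_1/4$ and $V_n(l)\le1/4$, so $C_l\le1/2$. Otherwise take $l=m_{s_2}$. Then $B_n(l)\le B_*/4$, so $C_l\le1-B_*/2$. In both cases $C_l\le1-\epsilon$, where $\epsilon=1/(8s_1)$. Also $R_n(l)\le\Lambda:=\max(s_1,1/s_2)$ by \eqref{eq:ms}.

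Put weight $t=\epsilon/\Lambda$ on $l$ and weight $1-t$ on $m_n^*$. The risk is at most
\[
(1-t)^2+2t(1-t)(1-\epsilon)+t^2\Lambda\le1-2\epsilon t+\Lambda t^2=1-\epsilon^2/\Lambda .
\]
This proves (ii). By \eqref{eq:mau}, restricting the weights to $\mathcal W_n(N_n)$ adds at most $\Lambda/N_n\to0$.

\underline{Part (iii).} Here $K_n(s)/K_n(1)\to s^a$ for each $s$. Take $\eta>0$ in \eqref{eq:nn}. By \eqref{eq:ms}, the last term of \eqref{eq:mau} is $O\{K_n(1)/N_n\}$. Dominated convergence, justified by \eqref{eq:K}, gives
\[
\limsup_n\rho_n\le\limsup_n\rho_{n,N_n}\le q^2\int_0^1u^{-a}\max(\eta,2u/q)^a\,du .
\]
As $\eta\to0$, the right side tends to $q^2(2/q)^a=d(a)$.

For sharpness, consider Example 6.3, in which $q=(h+1)/(2h+1)$. Given $\bw\in\mathcal W_n$, let $X,X'$ be independent model indices with law $\bw$. The $\be_1$ coordinate of the bias is $\sqrt n\,EX^{-h}/2$. For $j\ge2$, the vector $\be_j$ is an eigenvector of $\bP(\bw)$ with eigenvalue $\Pr(X\ge j)$. Hence
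\begin{equation}\label{eq:lo}
R_n(\bw)+1\ge\frac n4(EX^{-h})^2+E\min(X,X').
\end{equation}
For any positive random variable $Y$ with survival function $\gamma$ and independent copy $Y'$,
\[
E\min(Y,Y')+\frac2hEY^{-h}=\int_0^\infty\bigl[\gamma(v)^2+2v^{-h-1}\{1-\gamma(v)\}\bigr]dv\ge2q+\frac{2q}h .
\]
Indeed, the integrand is minimized pointwise by $\gamma(v)=\min(1,v^{-h-1})$, and for this law the two expectations are $2q$ and $q$. Apply the inequality to $Y=X/z_0$, where $z_0=E\min(X,X')/(2q)$. It gives $EX^{-h}\ge qz_0^{-h}$. By \eqref{eq:lo} and a change of scale,
\[
R_n(\bw)+1\ge\min_{z>0}\Bigl(\frac{nq^2}{4}z^{-2h}+2qz\Bigr)=(q^2)^{1-a}(2q)^a\min_{z>0}\Bigl(\frac n4z^{-2h}+z\Bigr)\sim d(a)R_n(m_n^*).
\]
The right side does not depend on $\bw$ and diverges. So $\rho_n\to d(a)$, which completes the proof of Theorem \ref{thm:nn}.

For Corollary \ref{cor:nn}, scale so that $\sigma=1$. Apply Lemma \ref{lem:or} to the vertices of $\mathcal W_n$ and to $\mathcal W_n(N_n)$, which has at most $M_n^{N_n}$ elements. Letting $n\to\infty$ and then $\tau\to0$ gives
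\[
EL_n(\hat m_n)\ge\{1-o(1)\}R_n(m_n^*),\qquad EL_n(\hat\bw_n)\le\{\rho_{n,N_n}+o(1)\}R_n(m_n^*).
\]
The result now follows from Theorem \ref{thm:nn}. \qed

\section*{References}
\begingroup\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Akaike, H. (1973). Information theory and an extension of the maximum likelihood principle. In \emph{Second International Symposium on Information Theory}, 267--281.
\item Amos, D.~E. (1974). Computation of modified Bessel functions and their ratios. \emph{Mathematics of Computation}, 28, 239--251.
\item Ando, T. and Li, K.-C. (2014). A model-averaging approach for high-dimensional regression. \emph{Journal of the American Statistical Association}, 109, 254--265.
\item Beran, R. (1996). Stein estimation in high dimensions: a retrospective. In \emph{Research Developments in Probability and Statistics}. VSP.
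\item Bingham, N.~H., Goldie, C.~M., and Teugels, J.~L. (1987). \emph{Regular Variation}. Cambridge University Press.
\item Cui, B. and Yang, Y. (2026). Non-nested least-squares model averaging: oracle improvement and adaptive candidate model construction. arXiv:2611.40981.
\item Cui, G. and Yang, Y. (2026). Model selection and averaging: signal strength, ordering, and oracle risks. arXiv:2611.29189.
\item Deny, J. (1960). Sur l'\'equation de convolution $\mu=\mu*\sigma$. \emph{S\'eminaire Brelot--Choquet--Deny, Th\'eorie du potentiel}, 4, expos\'e 5.
\item Donoho, D.~L., Liu, R.~C., and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. \emph{Annals of Statistics}, 18, 1416--1437.
\item Drasin, D. and Shea, D.~F. (1976). Convolution inequalities, regular variation and exceptional sets. \emph{Journal d'Analyse Math\'ematique}, 29, 232--293.
\item Hansen, B.~E. (2007). Least squares model averaging. \emph{Econometrica}, 75, 1175--1189.
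\item Jordan, A.~I., M\"uhlemann, A., and Ziegel, J.~F. (2022). Characterizing the optimal solutions to the isotonic regression problem for identifiable functionals. \emph{Annals of the Institute of Statistical Mathematics}, 74, 489--514.
\item Kneip, A. (1994). Ordered linear smoothers. \emph{Annals of Statistics}, 22, 835--866.
\item Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. \emph{Annals of Statistics}, 15, 958--975.
\item Mallows, C.~L. (1973). Some comments on $C_p$. \emph{Technometrics}, 15, 661--675.
\item Peng, J. (2024). Model averaging: a shrinkage perspective. arXiv:2309.14596.
\item Peng, J., Li, Y., and Yang, Y. (2025). On optimality of Mallows model averaging. \emph{Journal of the American Statistical Association}; arXiv:2309.13239.
\item Peng, J. and Yang, Y. (2022). On improvability of model selection by model averaging. \emph{Journal of Econometrics}, 229, 246--262.
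\item Pinsker, M.~S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. \emph{Problems of Information Transmission}, 16, 120--133.
\item Shibata, R. (1983). Asymptotic mean efficiency of a selection of regression variables. \emph{Annals of the Institute of Statistical Mathematics}, 35, 415--423.
\item Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}, 210--268. Cambridge University Press.
\item Wan, A.~T.~K., Zhang, X., and Zou, G. (2010). Least squares model averaging by Mallows criterion. \emph{Journal of Econometrics}, 156, 277--283.
\item Xu, W. and Zhang, X. (2022). From model selection to model averaging: a comparison for nested linear models. arXiv:2202.11978.
\item Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. \emph{Annals of Statistics}, 27, 1564--1599.
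\end{list}
\endgroup

\end{document}
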